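# Two Counters per Whale: Sparse Binary Matrices Almost as Neighborly as Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many shared counters are needed to recover packet counts and Poisson arrival rates by linear programming, when $k$ out of $N$ flows carry almost all of the traffic and $k$ is proportional to $N$. Expander-based designs use on the order of $k\log(N/k)$ counters, and no linear design can use fewer than $2k$. We show that $(2+\gamma)k$ counters suffice for every $\gamma>0$. The counters are only incremented by one, the guarantee holds for every traffic pattern, and decoding takes nearly linear time. The number of increments per packet and the sensitivity to small flows depend only on $N/k$ and $\gamma$. The key is a sparse, well-conditioned binary matrix whose null vectors change sign almost as many times as it has rows. Its columns form a 0/1 polytope with all the faces of a cyclic polytope of nearly the same dimension.

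## I. Introduction

A router that reports the size of every flow has to ration two resources: the counters it keeps in fast memory, and the memory accesses it makes per packet. Both can be kept small because traffic is concentrated on a few large flows. Estan and Varghese [1] used this to track the large flows alone. Lu et al. [2] showed that all flow sizes can be decoded from counters shared along the edges of a sparse graph. Raginsky, Jafarpour, Willett and Calderbank [3] (see also [4]) modeled the $N$ flows as Poisson streams, of which $k$ are "whales" and the rest "minnows," and updated the counters through an expander. Their *direct method*, a linear program, recovers counts and rates from $O(k\log(N/k))$ counters.

The same logarithm appears in the Donoho–Tanner thresholds for Gaussian matrices [5], which random sparse binary matrices match in experiments [6]. For uniform recovery of signed vectors by $\ell_1$ minimization, no matrix can remove it [7]. Packet counts, however, are nonnegative, and then $2k+1$ rows of a Vandermonde or Fourier matrix suffice, because the columns are the vertices of a cyclic polytope [8]. Such a matrix is of no use in a router. It is dense, its entries are far from binary, and it can amplify the minnows by a factor exponential in $k$ [9].

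Several lines of work lie between these extremes. Weighting the edges of an expander relaxes the expansion needed, but keeps the logarithm [10]. Matrices with two-valued entries and fewer rows can be injective on sparse vectors [11], [12], but those proofs give no efficient decoder. Spatial coupling passes the Donoho–Tanner threshold for signals drawn from a known distribution [13]. Work on 0/1 polytopes has addressed the number of facets [14], [15] and the faces of fixed dimension [16]. We know of no published binary design with $o(k\log(N/k))$ rows for which linear programming recovers all nonnegative $k$-sparse vectors.

### A. Our contribution

We show that, asymptotically, increment-only counters lose nothing against the cyclic polytope. Theorem 3 gives a sparse binary matrix with $(1+\gamma)m$ rows that is well conditioned on all vectors with at most $m$ sign changes. It has the following consequences.

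* The direct method works with $(2+\gamma)k$ counters, and the constant 2 is optimal (Theorem 7 and Proposition 9). The update cost and the stability constant are quasi-polynomial in $N/k$ and independent of $k$. A polynomial dependence on $N/k$ is unavoidable.
* For arbitrary $N$, the number of counters can be made $O(k+k\log(N/k)/(\log k)^{1/5})$ (Theorem 8).
* There are 0/1 polytopes in $\mathbb R^M$ with superlinearly many vertices that are $(1/2-o(1))M$-neighborly. If each flow is active with probability $\epsilon$, the best threshold for linear programming over all real matrices is $2\epsilon/(1+\epsilon)$ counters per flow, and sparse binary matrices attain it (Theorem 10).
* The linear program can be replaced by an iteration that runs in nearly linear time (Theorem 11).

For example, if 10% of the flows are active, any ratio above $1/5$ counters per flow suffices for every pattern, and any ratio above $2/11$ for a typical one. These results are asymptotic. The construction is probabilistic, and its constants are too large for practical use.

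The proof borrows the counting of sign changes from the theory of total positivity [17] and a net argument from random matrix theory [18]. That binary rows can imitate large weights is an old theme in coin weighing [19].

### B. Notation

We write $[N]=\{1,\dots,N\}$. For a vector $u$, let $u^{(k)}$ retain its $k$ entries of largest magnitude, and let $\sigma_k(u)=\|u-u^{(k)}\|_1$. The norm $\|B\|$ of a matrix is the largest $\ell_1$ norm of a column, so that $\|Bu\|_1\le\|B\|\|u\|_1$.

The number of sign changes of a vector or function $h$, ignoring zeros, is $\operatorname{var}(h)$. Let $\mathcal V_m$ be the set of vectors with $\operatorname{var}(h)\le m$, and $\mathcal K_k$ the set of vectors with at most $k$ negative entries. Note that $\mathcal K_k\subset\mathcal V_{2k}$. We write $\log$ for $\log_2$. The letters $C,c$ and the $O(\cdot)$ notation refer to absolute constants.

## II. Problem formulation

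We use the model of [3]. The flows are independent Poisson processes with unknown rate vector $\lambda^\star\in\mathbb R_+^N$. The vector $X_n$ holds their packet counts at time $n\tau$. The router stores
$$Y_n=AX_n,\qquad A\in\{0,1\}^{M\times N},$$
so it has $M$ counters and increments at most $d=\|A\|$ of them per packet. From $Y_n$ we wish to recover $X_n$ and to estimate $\lambda^\star$ with small risk
$$R(\hat\lambda_n,\lambda^\star)=\mathbb E\|\hat\lambda_n-\lambda^\star\|_1 .$$

Every nonnegative $k$-sparse $x$ is the only nonnegative solution of $Au=Ax$ precisely when $\mathcal K_k$ contains no nonzero null vector of $A$ (cf. [10]). To allow for minnows, we need a quantitative form of this condition.

**Definition 1.** A nonzero matrix $A$ is *$\kappa$-stable* on a set $\mathcal H$ if $\|A\|\,\|h\|_1\le\kappa\|Ah\|_1$ for all $h\in\mathcal H$.

## III. Preliminaries

### A. Expanders and sparse recovery

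**Definition 2.** A bipartite graph of left degree $d$ is a *$(k,\varepsilon)$-expander* if each set $S$ of at most $k$ left vertices has at least $(1-\varepsilon)d|S|$ neighbors.

**Proposition 1** ([6]; [4, Section II]).

1. For $1\le k\le N/2$ there is a $(k,1/16)$-expander with $N$ left vertices, left degree $O(\log(N/k))$ and $O(k\log(N/k))$ right vertices.
2. The adjacency matrix $G$ of a $(k,1/16)$-expander satisfies $\|Gu\|_1\ge\frac78d\|u\|_1$ for all $k$-sparse $u$.
3. If the graph is a $(2k,1/16)$-expander, $\Delta\ge0$ and $\|u\|_1\ge\|v\|_1-\Delta$, then
$$\|u-v\|_1\le4\sigma_k(u)+\tfrac4d\|G(u-v)\|_1+2\Delta .$$

In part 3, let $u$ and $v$ be the negative and positive parts of $h\in\mathcal K_k$, and take $\Delta=|\sum_ih_i|\le\|Gh\|_1/d$. This shows that a $(2k,1/16)$-expander is 6-stable on $\mathcal K_k$.

### B. An error bound for integer systems

The following is a version of Hoffman's bound [20].

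**Proposition 2.** Let $P$ be a matrix with $p\ge1$ rows and $f$ a vector, both with integer entries of magnitude at most $E$. Suppose that $f\cdot w=0$ whenever $w\ge0$ and $Pw=0$. Then
$$|f\cdot w|\le p\,p!\,E^p\,\|Pw\|_\infty\qquad\text{for all }w\ge0 .$$

*Proof.* The polyhedron $\{w'\ge0:Pw'=Pw\}$ is the convex hull of its vertices plus its recession cone, and $f$ vanishes on that cone. A vertex has at most $p$ nonzero entries. By Cramer's rule, each is at most $p!\,E^{p-1}\|Pw\|_\infty$. ∎

## IV. The counter update matrix

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $0<\gamma\le1$ and $1\le m\le N$, and put
$$\Lambda=\log\frac{2N}{\gamma m},\qquad \kappa=2^{C\Lambda^5/\gamma^3}.$$
If $m\ge\kappa$, there is a binary matrix with $N$ columns, at most $(1+\gamma)m$ rows and at most $\kappa$ ones per column that is $\kappa$-stable on $\mathcal V_m$.

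The construction has three steps. First, a linear map turns each vector with $m$ sign changes into a longer vector that is extremely close to having about $m$ nonzero entries. Second, a generic matrix with about $m$ rows compresses the result. Its poor conditioning is harmless because the first step can be made as accurate as we like. Third, the integer weights are replaced by zeros and ones.

### A. From few sign changes to few large entries

**Proposition 4.** Let $s,L\ge2$ be integers, $0<\eta<1$ and $J=\lceil N/2^L\rceil$. There is a nonnegative integer matrix $\Psi$ with $N$ columns and $sJ2^L$ rows such that

1. $\log\|\Psi\|=O\big(sL(s^2L+\log(1/\eta))\big)$;
2. $\|h\|_1\le2\|\Psi h\|_1$ for all $h$;
3. for each $h$ there is a set $T$ of at most $sJ+(1+L/s)\operatorname{var}(h)$ coordinates outside which $\Psi h$ has $\ell_1$ norm at most $\eta\|\Psi h\|_1$.

*Proof.* Pad $h$ with zeros and cut it into $J$ blocks of length $2^L$. The map $\Psi$ acts on each block separately. The sign changes within the blocks add up to at most $\operatorname{var}(h)$, so it suffices to treat one block $h\in\mathbb R^{2^L}$.

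**The map.** For $0\le r<s$ and real $t$, define
$$F_r(t)=\sum_{i:\ i-1/2\le t}h_i\,(2t-2i+1)^{s-1-r},\qquad 0^0=1. \tag{1}$$
Thus $F_{s-1}$ is the partial sum function of the masses $h_i$ placed at $i-\frac12$. For $r<s-1$, $F_r$ is a positive multiple of the integral of $F_{r+1}$. For $\xi\in[2^L]$, the value $F_r(\xi)$ is a linear function of $h$ with nonnegative integer coefficients at most $E=2^{(L+2)s}$.

Each $\xi\in[2^L-1]$ is the midpoint of exactly one dyadic interval $I=(a,b]$ of length at least 2. If that length is $2^{L+1-\delta}$, we say that $\xi$ and $I$ have *depth* $\delta\in[L]$. The point $2^L$ has depth 0. Each endpoint of $I$ either equals 0, where all $F_r$ vanish, or has smaller depth than $\xi$.

The *level* of a pair $(\xi,r)$ is $\operatorname{lev}(\xi,r)=s\cdot\operatorname{depth}(\xi)+r$. For an integer $\omega$ chosen below, set
$$(\Psi h)_{\xi,r}=\omega^{\,s(L+1)-\operatorname{lev}(\xi,r)}F_r(\xi).$$
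Part 2 follows from $h_i=F_{s-1}(i)-F_{s-1}(i-1)$.

**The set $T$.** Let $v(I)$ be the number of sign changes of $(h_i)_{i\in I}$, and let $I_-,I_+$ be the halves of $I$. Then $v(I)\ge v(I_-)+v(I_+)$. Put
$$\rho(I)=\min\{v(I_-),\ v(I_+),\ v(I)-s,\ s-1\}.$$
Let $T$ consist of the $s$ pairs $(2^L,r)$ and, for each $I$ with midpoint $\xi$, the pairs $(\xi,r)$ with $0\le r\le\rho(I)$. Only intervals with $v(I)\ge s$ contribute, and each contributes $\rho(I)+1$ pairs. There are at most $\operatorname{var}(h)/s$ such intervals at each of the $L$ depths.

Write $\phi(I)=\max\{v(I)-s,0\}$. If $v(I)\ge s$, then
$$\rho(I)\le\phi(I)-\phi(I_-)-\phi(I_+). \tag{2}$$
Indeed, the right side equals $v(I)-s$ if neither half has more than $s$ sign changes. It is at least the count of the other half if exactly one does, and at least $s$ if both do. When $v(I)<s$, the right side is zero. Its sum over all $I$ telescopes to at most $\operatorname{var}(h)$. Therefore
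$$|T|\le s+(1+L/s)\operatorname{var}(h).$$

**Counting sign changes.** Fix $I=(a,b]$ with midpoint $\xi$. Let $g$ be any vector supported in $I$ whose nonzero entries have the same signs as the corresponding entries of $h$. Define $G_r$ from $g$ as in (1). We claim that
$$\begin{gathered}G_r(b)=0\ \ (0\le r<s)\quad\text{and}\quad G_r(\xi)=0\ \ (0\le r\le\rho(I))\\ \Longrightarrow\quad G_r(\xi)=0\ \ (0\le r<s).\end{gathered} \tag{3}$$

Let $G_s$ equal $g_i$ at $i-\frac12$ and zero elsewhere. We use the following form of Rolle's theorem. Suppose that $r<s$, that $G_r$ is not identically zero on an open interval with integer endpoints, and that it vanishes at $e\in\{1,2\}$ of the endpoints. Then, on that interval,
$$G_{r+1}\not\equiv0\qquad\text{and}\qquad\operatorname{var}(G_{r+1})\ge\operatorname{var}(G_r)+e-1. \tag{4}$$
To see this, take $\operatorname{var}(G_r)+1$ points where $G_r$ alternates in sign, and add the $e$ endpoints. The $\operatorname{var}(G_r)+e$ increments of $G_r$ between consecutive points are nonzero and alternate in sign. The function $G_{r+1}$ must take these signs in the same order.

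Suppose that (3) fails, and let $j$ be the least index with $G_j(\xi)\ne0$. Then $\rho(I)<j\le s-1$. Near $\xi$, the function $G_0$ is a polynomial with nonzero $j$th derivative, so it is not identically zero on $(a,\xi)$ or on $(\xi,b)$. All $G_r$ with $r<s$ vanish at $a$ and $b$, and those with $r<j$ also vanish at $\xi$. We apply (4) in three ways.

* Applied $j$ times on each half with $e=2$, it shows that $G_j$ has at least $j$ sign changes on each half.
* Applied $s-j$ more times on each half with $e=1$, it shows that $g$ has at least $j$ sign changes on each half.
* Applied $s-j$ times on $(a,b)$ with $e=2$, starting from $\operatorname{var}(G_j)\ge2j$, it gives $\operatorname{var}(g)\ge s+j$.

On any interval, $h$ has at least as many sign changes as $g$. Hence $j\le\rho(I)$, a contradiction. This proves (3).

**Domination.** Let $(\xi,r)\notin T$, where $\xi$ is the midpoint of $I=(a,b]$. Let $\mu$ be the largest value of $|F_{r'}(\xi')|$ over pairs of smaller level. Take $g$ to be the restriction of $h$ to $I$. For $t\in[a,b]$ and $0\le j<s$, the binomial theorem gives
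$$F_j(t)-G_j(t)=\sum_{i=0}^{s-1-j}\binom{s-1-j}{i}(2t-2a)^iF_{j+i}(a),$$
so $|F_j(t)-G_j(t)|\le E\mu$. Since $r>\rho(I)$, each of the at most $2s$ quantities in the hypothesis of (3) has magnitude at most $2E\mu$.

Now apply Proposition 2 in the variables $|g_i|$, for those $i\in I$ with $h_i\ne0$. Take these quantities as the rows of $P$, and $G_r(\xi)$ as $f$. The hypothesis of the proposition is (3). We obtain
$$|F_r(\xi)|\le K\mu,\qquad K=4s\,(2s)!\,E^{2s+1}+E=2^{O(s^2L)} .$$

The weights decrease by a factor $\omega$ per level. Hence every coordinate of $\Psi h$ outside $T$ has magnitude at most $(K/\omega)\|\Psi h\|_\infty$. The choice $\omega=\lceil s2^LK/\eta\rceil$ gives part 3. Part 1 follows from $\|\Psi\|\le s2^LE\,\omega^{s(L+1)}$. ∎

### B. Compressing sparse vectors

Here we need a lower bound on sparse vectors, but no decoder. As in [18], we treat concentrated and spread vectors separately.

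**Proposition 5.** Let $0<\gamma\le1$, $1\le\ell\le N'$ and $\Gamma=2N'/(\gamma\ell)$. If $\ell\ge\Gamma^{C/\gamma}$, there is a nonnegative integer matrix $H$ with $N'$ columns and at most $(1+4\gamma)\ell$ rows such that $\|H\|\le\Gamma^{C/\gamma}$ and
$$\|Hz\|_1\ge\|z\|_1\qquad\text{for all $\ell$-sparse }z .$$

*Proof.* Note that $\Gamma\ge2/\gamma$. We may normalize $\|z\|_1=1$.

**Concentrated vectors.** Let $\ell'=\lceil N'/\Gamma^{c_0}\rceil$. For a large enough constant $c_0$, Proposition 1 gives an $(\ell',1/16)$-expander with degree $d_1=O(\log\Gamma)$ and at most $2N'/\Gamma=\gamma\ell$ right vertices. Let $H_1$ be its adjacency matrix. If $\sigma_{\ell'}(z)\le1/4$, then
$$\|H_1z\|_1\ge d_1\left(\tfrac78\cdot\tfrac34-\tfrac14\right)\ge\tfrac13 .$$

**Spread vectors.** Let $\mathcal Z$ be the set of $\ell$-sparse unit vectors in $\mathbb R^{2N'}$ with $\sigma_{\ell'}(z)>1/4$. Each has at least $\ell'$ entries of magnitude at least $1/(4\ell)$. For a constant $c_1$ to be chosen, put
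$$Q=\lceil\Gamma^{c_1/\gamma}\rceil,\qquad p=\lceil(1+2\gamma)\ell\rceil,\qquad \pi=\frac{\ln Q}{\ell'},\qquad D=\lceil4p\pi\rceil .$$
Then $p\le3\ell$ and $D\le1+12\Gamma^{c_0}\ln Q$. The hypothesis on $\ell$ gives $\pi\le1$ when $C$ is large.

Let $H_2$ be a $p\times2N'$ matrix with independent entries. Each entry is zero with probability $1-\pi$ and otherwise uniform on $[Q]$.

Fix $z\in\mathcal Z$. A row of $H_2$ vanishes on all the large entries of $z$ with probability at most $e^{-\pi\ell'}=1/Q$. Otherwise, condition on the support of the row and on all its values except one that meets a large entry. This gives
$$\mathbb P\{|(H_2z)_i|\le\theta\}\le(8\ell\theta+2)/Q .$$
If $\|H_2z\|_1\le2D$, then at least $(1+\gamma)\ell$ rows satisfy $|(H_2z)_i|\le2D/(\gamma\ell)$. Hence
$$\mathbb P\{\|H_2z\|_1\le2D\}\le2^p\left(\frac{18D}{\gamma Q}\right)^{(1+\gamma)\ell}.$$

For each set of $\ell$ coordinates, choose a $1/Q$-net, in the $\ell_1$ norm, of the members of $\mathcal Z$ supported there. Together these nets have at most $\binom{2N'}{\ell}(3Q)^\ell\le(9\Gamma Q)^\ell$ points. The probability that some net point has $\|H_2z\|_1\le2D$ is therefore at most
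$$\left[72\,\Gamma\,(18D/\gamma)^2\,Q^{-\gamma}\right]^\ell .$$
This is less than $1/2$ for a large enough $c_1$, because $Q^\gamma\ge\Gamma^{c_1}$ and $D/\gamma\le c_1\Gamma^{O(1)}$.

By Markov's inequality, with probability at least $1/2$ the matrix has at most $4N'p\pi$ nonzero entries. Fix an outcome with this property in which every net point has $\|H_2z\|_1>2D$. At least $N'$ columns have at most $D$ nonzero entries, and thus norm at most $DQ$. Keep $N'$ of them. A vector $z\in\mathcal Z$ supported on these columns is within $1/Q$ of a net point supported on them too. So $\|H_2z\|_1\ge2D-D\ge1$.

Stacking $3H_1$ on the retained part of $H_2$ gives $H$. It has at most $\gamma\ell+p\le(1+4\gamma)\ell$ rows, and $\|H\|\le3d_1+DQ\le\Gamma^{C/\gamma}$. ∎

### C. Removing the weights

We read each weighted counter as a sum of several binary counters minus a correction. The summed counters are shared so widely that few of them are needed.

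**Proposition 6.** Let $B$ be a nonnegative integer matrix with $p$ rows and $\|B\|=W\ge1$, and let $q\ge2W$ be prime. There is a binary matrix $A$ with at most $(p+q^3)(1+2W/q)$ rows such that $\|A\|\le qW$ and
$$\|Bh\|_1\le q\|Ah\|_1\qquad\text{for all }h .$$

*Proof.* Add fewer than $q^3$ zero rows to $B$, and identify its rows with the points of disjoint copies of $\mathbb F_q^3$. By a *line* we mean an affine line with direction $(1,t,t^2)$ for some $t\in[2W]$. Any three of these directions are linearly independent. The matrix $A$ has one row for each point and one for each line, which gives the stated number of rows.

Let $b$ be a column of $B$. For each point $x$ we select $b_x$ distinct lines through $x$, and call $x$ their *base*. We require that a selected line contain no point of the support of $b$ other than its base, and that lines with different bases be disjoint.

The lines can be selected one at a time. When choosing a line at $x$, each of the at most $W-1$ other support points excludes at most one direction. So does each of the at most $W-1$ lines already selected. This is clear for a line based at $x$. Any other selected line in the same copy misses $x$, so it spans a plane with $x$. That plane contains at most two of our directions, and one of them is parallel to the line. Thus at most $2W-2$ of the $2W$ directions are excluded.

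The corresponding column $a$ of $A$ has ones at the selected lines and at their points other than the bases. It has $q\|b\|_1$ ones. A support point $x$ lies on exactly $b_x$ selected lines, and any other point lies on at most one. Therefore
$$b_x=\sum_{\text{lines }l\ni x}a_l-a_x\qquad\text{for every point }x .$$
This says that $B=\Pi A$ for a fixed matrix $\Pi$ with $\|\Pi\|=q$. ∎

### D. Proof of Theorem 3

Take $L=\lceil4\Lambda\rceil$ and $s=\lceil L/\gamma\rceil$. Since $2^{L/2}\ge L$ and $1/\gamma\le N/(\gamma m)=2^{\Lambda-1}$, we have $sN/2^L\le\gamma m$. For large $C$, the hypothesis $m\ge\kappa$ gives $s\le\gamma m$ and $2^L\le N$.

The matrix $\Psi$ of Proposition 4 therefore has $N'$ rows, with $4N\le N'\le2sN$. For $h\in\mathcal V_m$, the set $T$ has at most $\ell=\lfloor(1+3\gamma)m\rfloor$ elements. Neither $N'$ nor $\ell$ depends on $\eta$.

For these values, $\log\Gamma=O(\Lambda)$. Proposition 5 applies and gives $H$ with $\log\|H\|=O(\Lambda/\gamma)$. Now fix $\eta=1/(4\|H\|)$ and put $B=H\Psi$. For $h\in\mathcal V_m$ and $z=\Psi h$,
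$$\|Bh\|_1\ge\|z^{(\ell)}\|_1-\|H\|\,\sigma_\ell(z)\ge\tfrac12\|z\|_1\ge\tfrac14\|h\|_1 .$$
Moreover, $W=\|B\|$ satisfies $\log W=O(s^3L^2)=O(\Lambda^5/\gamma^3)$.

Apply Proposition 6 with a prime $q\in[2W/\gamma,4W/\gamma]$. The resulting binary matrix has at most $qW$ ones per column and is $4q^2W$-stable on $\mathcal V_m$. For large $C$ we have $4q^2W\le\kappa$ and $q^3\le\gamma m$. The number of rows is then at most
$$\big[(1+4\gamma)(1+3\gamma)+\gamma\big](1+\gamma)\,m=(1+O(\gamma))\,m .$$
Dividing $\gamma$ by a constant at the outset changes only $C$ and completes the proof. ∎

## V. The direct method

### A. Two counters per whale

We add the constraint $u\ge0$ to the linear program of [3]. The objective then plays no role. Let $\hat X_n$ be any solution of
$$Au=Y_n,\qquad u\ge0, \tag{5}$$
and set $\hat\lambda_n=\hat X_n/(n\tau)$.

The solutions of (5) are also the minimizers over $u\ge0$ of the Poisson loss $\sum_j[(Au)_j-Y_{n,j}\ln(Au)_j]$. So the next theorem also covers the likelihood estimator of [3], with its penalty and discretization removed.

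**Theorem 7.** Let $0<\gamma\le1$, $k\le N/2$ and
$$\kappa=2^{C\gamma^{-3}\log^5(N/(\gamma k))}.$$
If $k\ge\kappa$, there is a binary matrix with $M\le(2+\gamma)k$ and $d\le\kappa$ that is $\kappa$-stable on $\mathcal K_k$. For this matrix, every sample path and every $n$,
$$\|\hat X_n-X_n\|_1\le(\kappa+1)\,\sigma_k(X_n), \tag{6}$$
and for every $\lambda^\star$,
$$R(\hat\lambda_n,\lambda^\star)\le(\kappa+1)\,\sigma_k(\lambda^\star)+\frac{\sum_i\sqrt{\lambda_i^\star}}{\sqrt{n\tau}} . \tag{7}$$

*Proof.* Apply Theorem 3 with $m=2k$ and $\gamma/2$, and recall that $\mathcal K_k\subset\mathcal V_{2k}$. If $u,x\ge0$, then $u-x^{(k)}\in\mathcal K_k$. Stability and the triangle inequality give
$$\|u-x\|_1\le(\kappa+1)\,\sigma_k(x)+\frac{\kappa}{d}\|A(u-x)\|_1 . \tag{8}$$
This proves (6).

The passage to (7) is the one used in [3]. Bounding $\sigma_k(X_n)$ by the total count outside the $k$ largest rates gives $\mathbb E\sigma_k(X_n)\le n\tau\sigma_k(\lambda^\star)$. Also, $\mathbb E|X_{n,i}-n\tau\lambda_i^\star|\le\sqrt{n\tau\lambda_i^\star}$. Combine these with (6) and divide by $n\tau$. ∎

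If $\log(N/k)=o((\log k)^{1/5})$, we may let $\gamma$ tend to zero slowly. This gives $M=(2+o(1))k$ with $d,\kappa=k^{o(1)}$.

### B. Arbitrarily many flows

For larger $N$, we first hash the flows into a range where Theorem 3 applies.

**Theorem 8.** Let $C\le\kappa\le k\le N/2$. There is a binary matrix with
$$M=O\!\left(k+\frac{k\log(N/k)}{(\log\kappa)^{1/5}}\right),\qquad d=O(\kappa\log(N/k)),$$
that is $\kappa$-stable on $\mathcal K_k$. In particular, it satisfies (6)–(8).

*Proof.* Let $R_0=\lfloor2^{c(\log\kappa)^{1/5}}\rfloor$ and $N_0=2kR_0$. Choose $c$ small and then $C$ large. Then $R_0\ge(16e)^2$, and Theorem 3 with $\gamma=1$ gives a binary matrix $A_0$ with $N_0$ columns, at most $4k$ rows and $\|A_0\|\le\kappa$ that is $(\kappa/6)$-stable on $\mathcal K_k$.

Take $t$ independent random maps $[N]\to[N_0]$, with matrices $G_1,\dots,G_t$. They define a bipartite graph of left degree $t$ with $tN_0$ right vertices. Expose the edges of a set of $j$ left vertices in turn. Each repeats an earlier endpoint with probability at most $j/N_0$. So the graph fails to be a $(2k,1/16)$-expander with probability at most
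$$\sum_{j=1}^{2k}\left[\frac{eN}{j}\left(\frac{16ej}{N_0}\right)^{t/16}\right]^j .$$
For $t\ge16$ the bracket is largest at $j=2k$. It is at most $1/4$ for some $t=O(1+\log(N/k)/\log R_0)$, so an expander of this form exists.

Let $A$ be the stack of the matrices $A_0G_i$. It is binary, and $\|A\|\le t\|A_0\|$. If $h\in\mathcal K_k$, then each $G_ih$ has at most $k$ negative entries. Since the expander is 6-stable on $\mathcal K_k$,
$$\|Ah\|_1\ge\frac{6\|A_0\|}{\kappa}\sum_i\|G_ih\|_1\ge\frac{t\|A_0\|}{\kappa}\|h\|_1 .\qquad∎$$

### C. Optimality

The following bounds use standard arguments. The third is the volume argument of [21].

**Proposition 9.** Let $N>2k$, and let $A\in\mathbb R^{M\times N}$ be injective on nonnegative $k$-sparse vectors.

1. $M\ge2k$.
2. If $A$ is binary with at most $d$ ones per column, then $(N/k)^k\le\min\{k+1,\ e(1+kd/M)\}^M$.
3. If $A$ is $\kappa$-stable on $\mathcal K_k$, then $(N/(4k))^{k/2}\le(1+2\kappa)^M$.

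*Proof.* (1) If $M<2k$, the null vectors supported on $[2k+1]$ form a space of dimension at least 2, whose unit sphere is connected. By injectivity, each point of this sphere has more than $k$ positive entries or more than $k$ negative entries. It cannot have both. These two open sets are exchanged by $h\mapsto-h$, so they disconnect the sphere, a contradiction.

(2) The indicators of the $k$-subsets have distinct images. These are nonnegative integer vectors with entries at most $k$ and sum at most $kd$.

(3) There are at least $(N/(4k))^{k/2}$ subsets of size $k$ with pairwise symmetric differences of size at least $k$ [22, Lemma 10.12]. The images of their indicators lie in an $\ell_1$ ball of radius $k\|A\|$ and are $k\|A\|/\kappa$ apart. Compare volumes. ∎

Thus the constant 2 in Theorem 7 cannot be lowered. Also, $M=O(k)$ forces both $d$ and $\kappa$ to grow as a power of $N/k$.

The matrix of Theorem 3 is optimal for typical traffic patterns as well. Call $S\subset[N]$ *recoverable* for $A$ if every $x\ge0$ supported on $S$ is the unique minimizer of $\|u\|_1$ subject to $Au=Ax$ and $u\ge0$. Let $C(N,m)$ be the cyclic polytope with vertices $(i,i^2,\dots,i^m)$, $i\in[N]$.

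**Theorem 10.** Let $A$ be the matrix of Theorem 3, with $2\le m<N$.

1. The columns of $A$ are the vertices of a 0/1 polytope, and every proper face of $C(N,m)$ indexes a simplex face of it. In particular, every $\lfloor m/2\rfloor$ vertices span a face.
2. For each $1\le k<N$, $A$ has at least as many recoverable $k$-sets as any real $m\times N$ matrix.
3. Let each flow be active independently with a fixed probability $\epsilon\in(0,1)$, and let $M/N\to\delta$ as $N\to\infty$. If $\delta>2\epsilon/(1+\epsilon)$, there are binary matrices with bounded $d$ for which the active set is recoverable with probability tending to 1. If $\delta<2\epsilon/(1+\epsilon)$, this probability tends to 0 for every sequence of real matrices.

*Proof.* For $S\ne[N]$, let $\nu(S)$ be $|S|$ plus the number of maximal runs of consecutive elements of $S$ that have odd length and contain neither 1 nor $N$. We use two classical facts.

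* By Gale's evenness condition in Shephard's form [23], $S$ indexes a face of $C(N,m)$ if and only if $\nu(S)\le m$.
* By McMullen's upper bound theorem [24], a polytope of dimension at most $m$ with at most $N$ vertices has no more proper faces of any given dimension than $C(N,m)$.

For any matrix, a recoverable set $S$ indexes a simplex face of the convex hull of the columns (cf. [8]). Indeed, the barycenter of the columns in $S$ has only one representation as a convex combination of all the columns.

A vector that is nonnegative outside $S$ has at most $\nu(S)$ sign changes. To see this, make its entries outside $S$ positive, which removes no sign change. A run of length $j$ then accounts for at most $j$ changes, or $j+1$ if it is an interior run of odd length.

Now suppose that $\nu(S)\le m$, that $x$ is supported on $S$, and that $u\ge0$ solves $Au=Ax$. Then $u-x$ is a null vector in $\mathcal V_m$, so $u=x$. Hence every proper face of $C(N,m)$ is recoverable for $A$. This proves part 1, and the upper bound theorem then gives part 2.

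For the random set in part 3,
$$\frac{\mathbb E\,\nu(S)}{N}\longrightarrow\epsilon+(1-\epsilon)^2\sum_{j\text{ odd}}\epsilon^j=\frac{2\epsilon}{1+\epsilon}.$$
Changing the state of one flow changes $\nu(S)$ by a bounded amount, so $\nu(S)/N$ converges in probability to this limit. Above the limit, apply Theorem 3 with $m/N$ strictly between the limit and $\min\{\delta,1\}$, and with $\gamma$ small. Below it, the upper bound theorem, applied to each size of $S$, bounds the probability of recovery by $\mathbb P\{\nu(S)\le M\}+o(1)$, which tends to 0. ∎

## VI. Efficient approximation

Stability also lets us solve (5) approximately without a general linear programming solver. Algorithm 1 is mirror descent with the hyperbolic entropy of [25], restarted on a shrinking scale as in [26]. Write
$$\Phi=A/d,\qquad y=Y_n/d,\qquad f(u)=\|\Phi u-y\|_1 .$$
Scalar functions and maxima act on vectors coordinatewise.

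**Algorithm 1** (approximate direct method)

*Input:* $Y_n$, $A$ and $\kappa$. *Output:* an estimate of $X_n$.

1. Set $v=0$, $r=8\kappa\|Y_n\|_1+1$, $\zeta=1/(48\kappa)$ and $t_0=\lceil768\kappa^2\ln(3N)\rceil$.
2. While $r\ge1/2$, perform the following round.
   * Set $\beta=r/N$ and $\theta=0\in\mathbb R^N$.
   * Repeat $t_0$ times: put $u=v+\beta\sinh\theta$, and replace $\theta$ by
   $$\max\{\theta-\zeta\,\Phi^{\top}\operatorname{sign}(\Phi u-y),\ -\operatorname{arsinh}(v/\beta)\}.$$
   * Replace $v$ by the average of these $t_0$ vectors $u$, record it, and halve $r$.
3. Return the recorded vector with the smallest value of $f$.

**Theorem 11.** If $A$ is binary and $\kappa$-stable on $\mathcal K_k$, the output $\tilde X_n$ of Algorithm 1 satisfies
$$\|\tilde X_n-X_n\|_1\le3(\kappa+1)\,\sigma_k(X_n)+\tfrac14 .$$
In particular, rounding recovers a $k$-sparse $X_n$ exactly. The algorithm uses $O\big(Nd\kappa^2\log N\,\log(2+\kappa\|Y_n\|_1)\big)$ arithmetic operations and evaluations of elementary functions.

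*Proof.* Write $x=X_n$ and $e_0=(\kappa+1)\sigma_k(x)$. All iterates are nonnegative, so (8) gives $\|u-x\|_1\le e_0+\kappa f(u)$.

Consider a round that starts with $\|v-x\|_1\le r$ and $r\ge4e_0$. Define
$$\varphi_i(t)=\beta\cosh t-t(x_i-v_i),\qquad V(\theta)=\sum_i\big[\varphi_i(\theta_i)-\min\varphi_i\big].$$
Then $V\ge0$ and $\nabla V=u-x$. Initially,
$$V(0)\le\|x-v\|_1\operatorname{arsinh}N\le r\ln(3N).$$

The vector $g=\Phi^\top\operatorname{sign}(\Phi u-y)$ satisfies $\|g\|_\infty\le1$ and $g\cdot(u-x)=f(u)$. By Taylor's theorem,
$$V(\theta-\zeta g)\le V(\theta)-\zeta f(u)+\zeta^2\sum_i\beta\cosh\theta_i .$$
The last sum is at most $r+\|u-v\|_1\le3r+\kappa f(u)$. Taking the maximum in the update cannot increase $V$, because $\varphi_i$ is convex and is minimized where $u_i=x_i\ge0$.

Each step therefore lowers $V$ by at least $\zeta f(u)/2-3\zeta^2r$. Summing over the steps and using the convexity of $f$, we find that the recorded vector has
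$$f\le\frac{2r\ln(3N)}{\zeta t_0}+6\zeta r\le\frac{r}{4\kappa}.$$
By (8), it lies within $r/2$ of $x$.

No column of $A$ is zero, so $\|x\|_1\le\|Y_n\|_1$, and the first round meets both starting conditions. By induction, so does every round with $r\ge r^\ast=\max\{4e_0,1/2\}$. The last such round has $r<2r^\ast$ and records a vector with $f\le r^\ast/(2\kappa)$. The output has no larger value of $f$, so its error is at most $e_0+r^\ast/2\le3e_0+1/4$.

Finally, each step costs $O(Nd)$ operations, and there are $O(\log(2+\kappa\|Y_n\|_1))$ rounds. ∎

## VII. Conclusions

When a fixed fraction of the flows are whales, the direct method needs asymptotically two counters per whale. This holds with unit increments, a bounded number of memory accesses per packet, bounded sensitivity to the minnows, and nearly linear decoding time.

The saving in counters is paid for in $d$ and $\kappa$, and Proposition 9 shows that some such payment is necessary. The risk bound (7) therefore improves on the expander bound of [3] only when the minnows are small compared with the whales. It gives no improvement for a slowly decaying power law.

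Three questions are not settled here. The first is whether $d$ and $\kappa$ can be made polynomial in $N/k$. The second is whether stable recovery by linear programming can reach the counting bound of Proposition 9 when $N$ is a large power of $k$, which Theorem 8 does not. The third is whether the random matrix of Proposition 5 can be replaced by an explicit one with practical constants.

## References

[1] C. Estan and G. Varghese, "New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice," *ACM Trans. Comput. Syst.*, 2003.

[2] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar and A. Kabbani, "Counter Braids: A novel counter architecture for per-flow measurement," *ACM SIGMETRICS*, 2008.

[3] M. Raginsky, S. Jafarpour, R. Willett and R. Calderbank, "Fishing in Poisson streams: Focusing on the whales, ignoring the minnows," arXiv:1003.2836, 2010.

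[4] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett and R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," arXiv:1007.2377, 2010.

[5] D. Donoho and J. Tanner, "Neighborliness of randomly projected simplices in high dimensions," *Proc. Natl. Acad. Sci. USA*, 2005.

[6] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Allerton Conference*, 2008.

[7] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, 2006.

[8] D. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, 2005.

[9] V. Morgenshtern and E. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, 2016.

[10] M. A. Khajehnejad, A. Dimakis, W. Xu and B. Hassibi, "Sparse recovery of positive signals with minimal expansion," arXiv:0902.4045, 2009.

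[11] N. Bshouty and H. Mazzawi, "On parity check (0,1)-matrix over $\mathbb Z_p$," *SODA*, 2011.

[12] A. Ferber, A. Sah, M. Sawhney and Y. Zhu, "Sparse recovery properties of discrete random matrices," *Combin. Probab. Comput.*, 2023.

[13] D. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, 2013.

[14] I. Bárány and A. Pór, "On 0-1 polytopes with many facets," *Adv. Math.*, 2001.

[15] F. Castillo and L. Ferroni, "Almost factorial many facets for 0/1-polytopes," arXiv:2608.27247, 2026.

[16] V. Kaibel, "Low-dimensional faces of random 0/1-polytopes," arXiv:math/0311393, 2003.

[17] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[18] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.

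[19] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, 1965.

[20] A. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[21] K. Do Ba, P. Indyk, E. Price and D. Woodruff, "Lower bounds for sparse recovery," *SODA*, 2010.

[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[23] G. Shephard, "A theorem on cyclic polytopes," *Israel J. Math.*, 1968.

[24] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, 1970.

[25] U. Ghai, E. Hazan and Y. Singer, "Exponentiated gradient meets gradient descent," *Algorithmic Learning Theory*, 2020.

[26] L. Ding and A. Wang, "Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery," preprint, 2023.
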